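# After Enlarging the Space, the Limit of the von Neumann Alternating Method Can Approximate Any Nonexpansive Retraction on Bounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the alternating or the parallel method of Censor, Gibali and Reich is applied to inverse strongly monotone variational inequalities with a common solution, the map from the starting point to the limit is a nonexpansive retraction onto the solution set. We prove a converse. After enlarging the Hilbert space, every nonexpansive retraction onto a closed convex set can be approximated by such a map, uniformly on any given bounded subset of the original space. Alternating projections between one hyperplane and one convex set suffice. In finite dimensions, with fixed parameters and no enlargement, this fails for every non-affine solution set. We also show that the limit of alternating projections onto two intersecting closed convex sets is, in the worst case, farther from the starting point than the nearest solution by the sharp factor $2/\sqrt3$ in the plane and $2$ in every higher dimension.

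**2020 MSC:** 47H05, 47H09, 47J20, 47J25, 90C25

## 1 Introduction

Censor, Gibali and Reich [7] solve the *Common Solutions to Variational Inequalities Problem* (CSVIP) by a variant of von Neumann's alternating projections. They prove that their iterates converge weakly to a solution. We ask which solution this can be, and how it can depend on the starting point. Until the last section we deal with two sets.

**Problem 1.1.** Suppose that $C$ and $Q$ are nonempty closed convex sets in a real Hilbert space $\mathcal H$, and that $f,g:\mathcal H\to\mathcal H$ are $\alpha$-inverse strongly monotone. Find $x^*\in C\cap Q$ satisfying
$$\langle f(x^*),x-x^*\rangle\ge0\quad(x\in C),\qquad \langle g(x^*),y-x^*\rangle\ge0\quad(y\in Q).$$

The solution set is denoted by $\Gamma$ and is always assumed nonempty.

For two closed subspaces and $f=g=0$, the limit is the point $P_\Gamma x^0$ of $\Gamma$ nearest to the starting point [14]. In [7] this conclusion is replaced by $x^*=\lim_kP_\Gamma x^k$, which involves the whole trajectory. What one knows in advance is that $x^0\mapsto x^*$ is a nonexpansive retraction onto $\Gamma$. This gives the classical estimates (cf. [1, Theorem 2.16])
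$$\|x^*-P_\Gamma x^0\|\le d(x^0,\Gamma),\qquad \|x^*-x^0\|\le2\,d(x^0,\Gamma).\tag{1.1}$$

It is well known that the limit can differ from the nearest solution; see [2] for a comparison with Dykstra's algorithm. Lemaire [12] studied the limit of steepest descent. In machine learning the question is called implicit bias. There Dauber et al. [8] gave examples in which simple regularizers do not explain the output of gradient methods, and Evron et al. [10] used the factor $2$ in (1.1) for successive projections. The closest constructions known to us are those of Durand-Cartagena and Lemenant [9], who realize one sufficiently smooth, strongly self-contracted curve as a convex gradient trajectory, and of Bolte and Pauwels [6], who realize suitable nested planar convex sets as sublevel sets. Neither prescribes the limit as a function of the starting point.

Our main result, Theorem 3.3, shows that being a nonexpansive retraction is, up to approximation on bounded sets, the only restriction on this function that holds in all dimensions. This is so even when $f=g=0$, $C$ is a hyperplane and the convergence is linear. It is also so for gradient descent on a smooth convex function. The construction adds dimensions, but for compact sets of starting points none are needed if $\Gamma$ has infinite codimension. For a single starting point, codimension two suffices. Consequently both constants in (1.1) are sharp for alternating projections in $\mathbb R^3$.

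We borrow three devices. The first is Pierra's product space [13]. The second is the motion along half-circles in extra dimensions used by Bezdek and Connelly [5]. The third is the link between proximal steps and alternating projections with a hyperplane, used in [4] in connection with Hundal's example [11]. The new step is a small perturbation in the product space, which lets one decreasing family of convex sets steer all starting points at once.

Section 2 collects the tools, and Section 3 contains the construction. Section 4 examines what survives without enlarging the space. Section 5 treats any finite number of sets.

## 2 Preliminaries

Throughout, $\alpha>0$, $\lambda\in(0,2\alpha)$ and weights $w_1,w_2>0$ with $w_1+w_2=1$ are fixed. We write $P_K$ for the metric projection onto a nonempty closed convex set $K$. The *codimension* of $K$ is that of its closed affine hull.

**Definition 2.1.**

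(i) An operator $f$ is *$\alpha$-inverse strongly monotone* ($\alpha$-ism) if $\langle f(x)-f(y),x-y\rangle\ge\alpha\|f(x)-f(y)\|^2$ for all $x,y$.

(ii) An operator is *$c$-averaged*, $0<c<1$, if it equals $(1-c)I+cN$ with $N$ nonexpansive.

(iii) A *retraction* onto $\Gamma$ is a map into $\Gamma$ which fixes every point of $\Gamma$.

(iv) A *chain ending in $K$* is a finite sequence $K_1\supset\dots\supset K_L=K$ of nonempty closed convex sets. Its *product* is $\Pi=P_{K_L}\cdots P_{K_1}$.

The two methods of [7] are as follows. Put $T_1=P_C(I-\lambda f)$ and $T_2=P_Q(I-\lambda g)$.

**Algorithm 2.2.**

**Initialization:** Take $x^0\in\mathcal H$. Let $T=T_1T_2$ (the *alternating method*) or $T=w_1T_1+w_2T_2$ (the *parallel method*).

**Iterative step:** Set $x^{k+1}=Tx^k$.

**Theorem 2.3** ([7, Theorems 3.5 and 3.10]). *For either method, $\operatorname{Fix}T=\Gamma$, and $x^k$ converges weakly to a point $\Lambda x^0\in\Gamma$. Moreover, $\Lambda x^0=\lim_kP_\Gamma x^k$.*

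We call $\Lambda$ the *limit operator*. By weak lower semicontinuity of the norm, it is a nonexpansive retraction onto $\Gamma$. Also $\Lambda T=\Lambda$.

The composition rule for averaged operators [3] shows that $T$ is $c$-averaged with $c=1-\frac14\left(1-\frac{\lambda}{2\alpha}\right)^2$. Hence
$$\|Tx-z\|^2\le\|x-z\|^2-\tfrac{1-c}{c}\|x-Tx\|^2\qquad(z\in\Gamma).\tag{2.1}$$

For a continuous convex function $\psi$, let $\operatorname{prox}_\psi x$ be the minimizer of $\psi+\frac12\|\cdot-x\|^2$. We use the subdifferential sum rule and the following facts from [3]. The operator $\operatorname{prox}_\psi$ is nonexpansive, and $v=\operatorname{prox}_\psi x$ exactly when $x-v\in\partial\psi(v)$. If $0\le\sigma\le d(x,K)$, then $\operatorname{prox}_{\sigma d(\cdot,K)}x$ is the point of the segment $[x,P_Kx]$ at distance $\sigma$ from $x$.

The next two lemmata show that Algorithm 2.2 can imitate the product of a chain.

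**Lemma 2.4.** *Let $K_1\supset\dots\supset K_L=\Gamma$ be a chain with product $\Pi$. Let $0<\theta\le\frac12$, $0<w\le1$ and*
$$\varphi=\sum_{l=1}^L\theta^l\,d(\cdot,K_l).\tag{2.2}$$
*Suppose that $\delta=d(x^0,\Gamma)$, that $0\le s_k\le\delta$, and that the sequence*
$$x^{k+1}=U_kx^k,\qquad U_k=(1-w)I+w\operatorname{prox}_{s_k\varphi},$$
*converges weakly to $x^*\in\Gamma$. Then $\|x^*-\Pi x^0\|\le3L\theta\delta$.*

**Proof.** Let $K_0$ be the whole space and write $d_l=d(\cdot,K_l)$. We first show that, for $x\in K_{l-1}$, $s\ge0$ and $\sigma=s\theta^l$,
$$\|\operatorname{prox}_{s\varphi}x-\operatorname{prox}_{\sigma d_l}x\|\le2\theta\sigma.\tag{2.3}$$
Put $\varphi_l=\sum_{j\ge l}\theta^jd_j$ and $v=\operatorname{prox}_{s\varphi_l}x$. The projection onto $K_{l-1}$ is nonexpansive and fixes $x$ and all points of $K_l$. It therefore does not increase $s\varphi_l+\frac12\|\cdot-x\|^2$, and uniqueness of the minimizer gives $v\in K_{l-1}$. Since $\varphi\ge\varphi_l$, with equality on $K_{l-1}$, we get $v=\operatorname{prox}_{s\varphi}x$.

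By the sum rule for $\varphi_l$, we have $x-v=\sigma(u+b)$ with $u\in\partial d_l(v)$ and $\|b\|\le\theta/(1-\theta)\le2\theta$. Thus $v=\operatorname{prox}_{\sigma d_l}(x-\sigma b)$, and (2.3) follows.

Now set $p_0=x^0$ and $p_l=P_{K_l}p_{l-1}$. Since $\|p_{l-1}-p_l\|\le d(p_{l-1},\Gamma)\le\delta$, the polygonal line $p_0p_1\dots p_L$ has length at most $L\delta$. Every $q\in[p_{l-1},p_l]$ lies in $K_{l-1}$ and satisfies $P_{K_l}q=p_l$. Hence $\Pi$ is constantly $p_L$ on this line.

We move a marker $q$ along the line, starting from $q=p_0$ with label $l=1$. At step $k$ we do the following.

1. As long as $l\le L$ and $s_k\theta^l>\|q-p_l\|$, let $q$ jump to $p_l$ and increase $l$ by one.
2. If now $l\le L$, slide $q$ towards $p_l$ by the distance $ws_k\theta^l$. Otherwise leave it at $p_L$, which is fixed by $U_k$.

There are at most $L$ jumps altogether, each of length at most $\theta\delta$. By (2.3), the result of a slide from $q$ differs from $U_kq$ by at most $2\theta$ times the length of the slide. As each $U_k$ is nonexpansive, the distance from $x^k$ to the marker never exceeds $L\theta\delta+2\theta L\delta$.

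The line is compact, so it contains a point $q$ with $\|x^*-q\|\le3L\theta\delta$. Therefore $\|x^*-p_L\|=\|\Pi x^*-\Pi q\|\le3L\theta\delta$. ∎

We shall need only two special kinds of data.

**Definition 2.5.**

(i) A *projection instance* of Problem 1.1 is one in which $f=g=0$, $C$ is a closed hyperplane, and both methods converge linearly in norm from every starting point.

(ii) A *gradient instance* is one in which $C=Q=\mathcal H$, $g=0$ and $f=\nabla F$ with $F$ convex. For such an instance we consider only the alternating method, which is the gradient method $x^{k+1}=x^k-\lambda\nabla F(x^k)$.

An assertion about "the limit operator" of a projection instance refers to both methods.

**Lemma 2.6.** *Let $\mathcal H_1$ be a proper closed subspace of $\mathcal H$, let $\Pi$ be the product of a chain in $\mathcal H_1$ ending in $\Gamma$, and let $\eta>0$. Then there are a projection instance and a gradient instance in $\mathcal H$, both with solution set $\Gamma$, whose limit operators satisfy*
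$$\|\Lambda x-\Pi x\|\le\eta\,d(x,\Gamma)\qquad(x\in\mathcal H_1).$$

**Proof.** Choose $\theta\in(0,\frac12]$ with $3L\theta\le\eta$, where $L$ is the length of the chain. Write $\mathcal H=\mathcal H_0\oplus\mathbb R$ with $\mathcal H_1\subset\mathcal H_0$. Define $\varphi$ on $\mathcal H_0$ by (2.2), and put
$$C=\mathcal H_0\times\{0\},\qquad Q=\{(x,t):t\ge\varphi(x)\}.$$
Then $C\cap Q=\Gamma$.

Let $u=(x,t)$, $P_Qu=(x',t')$ and $s=t'-t$. The characterization of the projection gives
$$\langle x-x',v-x'\rangle\le s(\rho-t')\qquad\text{whenever }\rho\ge\varphi(v).$$
Letting $\rho\to\infty$ shows that $s\ge0$. Taking $\rho=\varphi(v)$ and using $t'\ge\varphi(x')$, we obtain
$$x'=\operatorname{prox}_{s\varphi}x,\qquad 0\le s\le d(u,Q)\le d(u,\Gamma).\tag{2.4}$$
The distance to $\Gamma$ does not increase along either method. Hence, for starting points in $\mathcal H_0$, the first components of the iterates satisfy the hypotheses of Lemma 2.4. Here $w=1$ for the alternating method and $w=w_2$ for the parallel one. This proves the required estimate.

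Next, $\theta^Ld(x',\Gamma)\le t'\le|t|+d(u,Q)$, and so
$$d(u,\Gamma)\le(1+\theta^{-L})\big(d(u,C)+d(u,Q)\big).$$
For $k\ge1$ the iterates $u^k$ of either method satisfy
$$d(u^{k+1},\Gamma)^2\le d(u^k,\Gamma)^2-w_1d(u^k,C)^2-w_2d(u^k,Q)^2;$$
for the alternating method, note that $u^k\in C$. Thus $d(u^k,\Gamma)$ decays geometrically. By (1.1), so does $\|u^k-\Lambda u^0\|=\|u^k-\Lambda u^k\|$.

For the gradient instance, define $\varphi$ by (2.2) on all of $\mathcal H$, and let $\widetilde Q\subset\mathcal H\oplus\mathbb R$ be its epigraph. Put
$$w=\min\{1,\lambda/\alpha\},\qquad F(x)=\frac{w}{2\lambda}\,d\big((x,0),\widetilde Q\big)^2.$$
This function is convex and its set of minimizers is $\Gamma$. Its gradient is $\frac w\lambda(x-x')$, where $x'$ is the first component of $P_{\widetilde Q}(x,0)$. Since $I-P_{\widetilde Q}$ is $1$-ism, $\nabla F$ is $(\lambda/w)$-ism and hence $\alpha$-ism. Finally, $x-\lambda\nabla F(x)=(1-w)x+wx'$, so (2.4) and Lemma 2.4 apply again. ∎

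Our last lemma produces chains which carry many points simultaneously along half-circles.

**Lemma 2.7.** *Let $K$ be nonempty, closed and convex. Let $o_x,r_x,r'_x$ $(x\in D)$ be vectors with $\rho=\sup_x\|r_x\|<\infty$, such that for all $x,\xi\in D$:*

(a) *$o_x-r_x\in K$;*

(b) *$r'_x$ is orthogonal to $K$, $o_\xi$ and $r_\xi$, and $\langle r'_x,r'_\xi\rangle=\langle r_x,r_\xi\rangle\ge0$;*

(c) *$\langle r_x,v-o_x\rangle\le0$ for $v\in K$ and for $v=o_\xi$.*

*Put $\gamma_x(t)=o_x+r_x\cos t+r'_x\sin t$ and*
$$K(t)=\overline{\operatorname{conv}}\big(K\cup\{\gamma_\xi(\tau):\xi\in D,\ t\le\tau\le\pi\}\big).$$
*Then for every $t_0\in[0,\pi]$ and $\eta>0$ there is a chain of subsets of $K(t_0)$, ending in $K$, whose product maps each $\gamma_x(t_0)$ to within $\eta$ of $\gamma_x(\pi)$.*

**Proof.** The derivative $\dot\gamma_x(t)$ is orthogonal to $\gamma_x(t)-o_x$. For $v\in K$ and $0\le t\le\tau\le\pi$ we therefore have
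$$\langle\dot\gamma_x(t),v-\gamma_x(t)\rangle=-\sin t\,\langle r_x,v-o_x\rangle\ge0,$$
$$\langle\dot\gamma_x(t),\gamma_\xi(\tau)-\gamma_x(t)\rangle=-\sin t\,\langle r_x,o_\xi-o_x\rangle+\sin(\tau-t)\langle r_x,r_\xi\rangle\ge0.$$
Hence $P_{K(t)}\big(\gamma_x(t)-h\dot\gamma_x(t)\big)=\gamma_x(t)$ for $h\ge0$. Taylor's formula and nonexpansiveness give
$$\|P_{K(t)}\gamma_x(t-h)-\gamma_x(t)\|\le\rho h^2/2.$$
Take $h=(\pi-t_0)/n$ and the chain $K(t_0+jh)$, $1\le j\le n$. By (a) it ends in $K$. The accumulated error is at most $\pi^2\rho/(2n)$, which is less than $\eta$ for large $n$. ∎

## 3 The Construction

Let $\Gamma$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$. Let $D\subset\mathcal E$ be a nonempty bounded set of starting points, and let $R:D\to\Gamma$ assign to each of them a desired limit. We impose two conditions.

**Condition 3.1.** $\|Rx-R\xi\|\le\|x-\xi\|$ for all $x,\xi\in D$.

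**Condition 3.2.** $\|Rx-z\|\le\|x-z\|$ for all $x\in D$ and $z\in\Gamma$.

Every nonexpansive retraction onto $\Gamma$ satisfies both. In particular, both are necessary for $R$ to be approximable by limit operators.

**Theorem 3.3.** *Assume Conditions 3.1 and 3.2, and let $\varepsilon>0$. There is a Hilbert space $\mathcal H_1\supset\mathcal E$ with the following property. In every Hilbert space $\mathcal H$ containing $\mathcal H_1$ as a proper closed subspace, there are a projection instance and a gradient instance, both with solution set $\Gamma$, whose limit operators satisfy*
$$\|\Lambda x-Rx\|\le\varepsilon\qquad\text{for all }x\in D.$$
*If $D$ is finite or $\dim\mathcal E<\infty$, then $\mathcal E$ has finite codimension in $\mathcal H_1$.*

**Proof.** By Lemma 2.6 and the boundedness of $D$, it suffices to construct $\mathcal H_1$ and a chain in it, ending in $\Gamma$, whose product satisfies $\|\Pi x-Rx\|\le3\varepsilon/4$ on $D$.

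*Step 1: discrete paths.* For $x,\xi\in D$ and $z\in\mathcal E$ put
$$A(x,z)=\|x-z\|^2-\|Rx-z\|^2,\qquad B(x,\xi)=\|x-\xi\|^2-\|Rx-R\xi\|^2.$$
The two conditions say that $B\ge0$ and that $A(x,z)\ge0$ for $z\in\Gamma$. Moreover,
$$A(x,\xi)+A(\xi,Rx)=B(x,\xi).\tag{3.1}$$
For a constant $\kappa$, define vectors in $\mathcal E\oplus\mathbb R^2$ by
$$\mu_x=\Big(x-Rx,\ \tfrac12(\|x\|^2-\|Rx\|^2),\ 0\Big),\qquad \nu_x=(-Rx,\ 1,\ \kappa).$$
Then $2\langle\mu_x,\nu_\xi\rangle=A(x,R\xi)$. Put $G(x,\xi)=\langle\mu_x,\mu_\xi\rangle+\langle\nu_x,\nu_\xi\rangle$. The function $G-\kappa^2$ is bounded on $D\times D$ and independent of $\kappa$. We may therefore fix $\kappa$ so that
$$4G\ge B\ge0\quad\text{on }D\times D.\tag{3.2}$$
Next fix an integer $m\ge1$ with $G(x,x)/m\le(\varepsilon/4)^2$ for all $x\in D$.

Give $\mathcal E^m$ the inner product $\frac1m\sum_j\langle v_j,v'_j\rangle$ and identify $\mathcal E$ with the diagonal. For $0\le k\le m$ let
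$$a_x^k=(\underbrace{Rx,\dots,Rx}_{k},\underbrace{x,\dots,x}_{m-k})\in\mathcal E^m.$$
Let $\mathcal W$ be the orthogonal sum of copies of $\mathcal E\oplus\mathbb R^2$ numbered $0,\dots,m+1$. Let $b_x^k\in\mathcal W$ have the entry $\nu_x/\sqrt m$ in place $k$, the entry $\mu_x/\sqrt m$ in place $k+1$, and zeros elsewhere. Then
$$2m\langle b_x^k,b_\xi^l\rangle=\begin{cases}2G(x,\xi),&l=k,\\ A(x,R\xi),&l=k+1,\\ A(\xi,Rx),&l=k-1,\\ 0,&\text{otherwise.}\end{cases}\tag{3.3}$$
In particular, $\|b_x^k\|$ is independent of $k$ and is at most $\varepsilon/4$. The points $u_x^k=a_x^k+b_x^k\in\mathcal E^m\oplus\mathcal W$ thus satisfy
$$\|u_x^0-x\|\le\varepsilon/4,\qquad\|u_x^m-Rx\|\le\varepsilon/4.\tag{3.4}$$

*Step 2: comparison of distances.* For $0\le k<m$ put $o_x^k=\frac12(u_x^k+u_x^{k+1})$ and $r_x^k=\frac12(u_x^k-u_x^{k+1})$. Consider the affine function
$$\Delta_x^k(v)=\|u_x^k-v\|^2-\|u_x^{k+1}-v\|^2=-4\langle r_x^k,v-o_x^k\rangle.$$
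The vectors $a_x^k$ and $a_x^{k+1}$ differ only in entry $k+1$. Hence
$$m\Delta_x^k(z)=A(x,z)\ge0\qquad(z\in\Gamma).\tag{3.5}$$
For the same reason,
$$m\Delta_x^k(u_\xi^l)=A(x,\zeta)+2m\langle b_x^{k+1}-b_x^k,b_\xi^l\rangle,$$
where $\zeta=\xi$ if $l=k$ and $\zeta=R\xi$ if $l>k$. By (3.1) and (3.3),
$$m\Delta_x^k(u_\xi^l)=\begin{cases}B(x,\xi)-2G(x,\xi),&l=k,\\ 2G(x,\xi),&l=k+1,\\ 2A(x,R\xi),&l=k+2,\\ A(x,R\xi),&l>k+2.\end{cases}\tag{3.6}$$
All the values with $l>k$ are nonnegative. Taking the mean and the difference of the first two lines, and using (3.2), we also get
$$2m\,\Delta_x^k(o_\xi^k)=B(x,\xi)\ge0,\qquad 8m\langle r_x^k,r_\xi^k\rangle=4G(x,\xi)-B(x,\xi)\ge0.\tag{3.7}$$

*Step 3: the chain.* Let $\mathcal F$ be the closed span of $\mathcal E$ and all the $u_x^k$. For $0\le k<m$ let $\mathcal F_k$ be a new isometric copy of the closed span of $\{r_x^k:x\in D\}$, and let $\tilde r_x^k\in\mathcal F_k$ be the copy of $r_x^k$. Set
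$$\mathcal H_1=\mathcal F\oplus\mathcal F_0\oplus\dots\oplus\mathcal F_{m-1}.$$
If $D$ is finite or $\dim\mathcal E<\infty$, only finitely many dimensions have been added to $\mathcal E$.

The half-circle $\gamma_x^k(t)=o_x^k+r_x^k\cos t+\tilde r_x^k\sin t$, $0\le t\le\pi$, joins $u_x^k$ to $u_x^{k+1}$. For $0\le k\le m$, let $M_k$ be the closed convex hull of $\Gamma$, all the points $u_\xi^m$, and all the half-circles $\gamma_\xi^l$ with $k\le l<m$.

Fix $k<m$. We check the hypotheses of Lemma 2.7 for $K=M_{k+1}$ and the vectors $o_x^k,r_x^k,\tilde r_x^k$, which are bounded in $x$.

(a) We have $o_x^k-r_x^k=u_x^{k+1}\in M_{k+1}$.

(b) The space $\mathcal F_k$ is orthogonal to $\mathcal F$ and to $M_{k+1}$. The sign condition is the second part of (3.7).

(c) Each point of $\gamma_\xi^l$ is a point of $[u_\xi^l,u_\xi^{l+1}]$ plus a vector orthogonal to $r_x^k$. Thus (3.5) and (3.6) give $\Delta_x^k\ge0$ on $M_{k+1}$. At $o_\xi^k$ we use the first part of (3.7).

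The lemma yields a chain of subsets of $M_k$, ending in $M_{k+1}$, whose product maps every $u_x^k$ to within $\varepsilon/(4m)$ of $u_x^{k+1}$.

Concatenate these chains for $k=0,\dots,m-1$. By nonexpansiveness and (3.4), the resulting product maps each $x\in D$ to within $3\varepsilon/4$ of $Rx$. Finally, append $\Gamma$ to the chain. Since $P_\Gamma$ fixes $Rx$, the estimate is preserved. ∎

**Corollary 3.4.** *Let $\Gamma\subset\mathcal H$ be nonempty, closed, convex and of infinite codimension. For either method, consider the limit operators of all instances of Problem 1.1 in $\mathcal H$ with solution set $\Gamma$. Their closure, for uniform convergence on compact sets, is exactly the set of nonexpansive retractions of $\mathcal H$ onto $\Gamma$. Projection instances alone give the same closure, and so do gradient instances.*

**Proof.** The nonexpansive retractions onto $\Gamma$ form a closed set containing all the limit operators.

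Conversely, let $R$ be such a retraction and let $D$ be a finite $\varepsilon$-net of a given compact set. The closed span $\mathcal E$ of $\Gamma\cup D$ has infinite codimension. Hence the space $\mathcal H_1$ of Theorem 3.3 can be realized as a proper closed subspace of $\mathcal H$ containing $\mathcal E$. Since $\Lambda$ and $R$ are nonexpansive, the error on the compact set is at most $3\varepsilon$. ∎

**Remark 3.5.**

1. If $d(x,\Gamma)\ge\operatorname{diam}\Gamma$ on $D$, then Condition 3.2 is automatic, and every nonexpansive map $D\to\Gamma$ can be approximated. For example, let $\Gamma$ be the unit ball of $\mathcal E$, let $D=a+\Gamma$ with $\|a\|=4$, and let $Rx=a-x$. Then $\Lambda x-\Lambda\xi$ is within $2\varepsilon$ of $-(x-\xi)$ for all $x,\xi\in D$.

2. Approximation cannot be replaced by equality. By (2.1), $\|\Lambda x-z\|<\|x-z\|$ whenever $x\notin\Gamma$ and $z\in\Gamma$. The retraction $x\mapsto|x|$ of $\mathbb R$ onto $[0,\infty)$ violates this at $z=0$.

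3. If $\dim\mathcal E<\infty$ and $\Gamma$ is a polytope, then for the alternating method $Q$ may be taken to be a polytope. Indeed, run the method from each point $x$ of a finite $\varepsilon$-net of $D$ until it is within $2\varepsilon$ of $Rx$. Replace $Q$ by the convex hull of $\Gamma$ and the projections onto $Q$ computed so far. These iterations are unchanged, and later ones do not move away from $Rx\in\Gamma$. The error on $D$ is at most $4\varepsilon$.

4. If $\Gamma$ is an affine subspace, then Condition 3.2 forces $x-Rx\perp\Gamma-\Gamma$, that is, $R=P_\Gamma$ on $D$. This is why the theorem is consistent with von Neumann's.

## 4 Limits without enlarging the space

For one starting point, two free dimensions are enough.

**Theorem 4.1.** *Let $\Gamma\subset\mathcal H$ be nonempty, closed, convex and of codimension at least two, and let $x\in\mathcal H$. For either method, the closure of the set of limits $\Lambda x$, over all instances with solution set $\Gamma$, is*
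$$\{y\in\Gamma:\ \|y-z\|\le\|x-z\|\text{ for all }z\in\Gamma\}.\tag{4.1}$$
*Projection instances alone give the same closure, and so do gradient instances.*

**Proof.** The set (4.1) is closed and contains every limit. Let $y$ belong to it, and translate so that $y=0$. Then $2\langle x,z\rangle\le\|x\|^2$ for $z\in\Gamma$.

Let $\mathcal E$ be the closed span of $\Gamma$. Write $x=x'+se$, where $x'\in\mathcal E$, $s\ge0$ and $e\in\mathcal E^\perp$ is a unit vector. The subspace $\mathcal H_1=\mathcal E\oplus\mathbb Re$ is proper. By Lemma 2.6 it suffices to find chains in $\mathcal H_1$, ending in $\Gamma$, for which $\|\Pi x\|$ is arbitrarily small.

If $x'=0$, take the chain consisting of $\Gamma$ alone. Otherwise put
$$o=r=\frac{\|x\|^2}{2\|x'\|^2}\,x',\qquad r'=\|r\|e.$$
For $z\in\Gamma$ we have $\langle r,z\rangle\le\|x\|^4/(4\|x'\|^2)=\langle r,o\rangle$. Thus Lemma 2.7 applies, with $K=\Gamma$ and a single half-circle $\gamma$. Since $2\langle o,x\rangle=\|x\|^2$ and $s\ge0$, we have $x=\gamma(t_0)$ for some $t_0\in[0,\pi]$. As $\gamma(\pi)=0$, the lemma gives the required chains. ∎

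This settles the constants in (1.1) from dimension three onwards. In the plane, by contrast, von Neumann's conclusion holds after the first projection.

**Theorem 4.2.** *Consider the alternating method with $f=g=0$, and let $\beta_1,\beta_2$ be the least constants such that*
$$\|\Lambda x-P_\Gamma x\|\le\beta_1\,d(x,\Gamma),\qquad\|\Lambda x-x\|\le\beta_2\,d(x,\Gamma)$$
*for all $x\in\mathcal H$ and all closed convex $C,Q$ with $\Gamma=C\cap Q\neq\emptyset$.*

(i) *If $\dim\mathcal H\ge3$, then $\beta_1=1$ and $\beta_2=2$.*

(ii) *If $\dim\mathcal H=2$, then $\Lambda=P_\Gamma P_Q$, $\beta_1=1/2$ and $\beta_2=2/\sqrt3$.*

**Proof.** (i) The upper bounds are (1.1). For the lower bounds, take a unit vector $e$, the segment $\Gamma=[0,e]$ and $x=-e$. Then $y=e$ belongs to (4.1), and Theorem 4.1 applies.

(ii) We claim that $P_\Gamma P_Cv=P_\Gamma v$ for $v\in Q$. Translate so that $P_\Gamma v=0$, and put $v'=P_Cv$. If the claim fails, then $\langle v',z\rangle>0$ for some $z\in\Gamma$. We also have $\langle v,z\rangle\le0$ and $\langle v,v'\rangle\ge\|v'\|^2>0$.

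Choose polar coordinates in which $v$ has angle $0$ and $v'$ has angle in $[0,\pi/2)$. Then $z$ has angle in $[\pi/2,\pi)$, so $v'$ is a nonnegative combination of $v$ and $z$. For small $t>0$, the point $tv'$ lies both in $\operatorname{conv}\{0,v,z\}\subset Q$ and in $[0,v']\subset C$. Thus $tv'\in\Gamma$ and $\langle v,tv'\rangle>0$, contradicting $P_\Gamma v=0$.

The claim also holds with $C$ and $Q$ interchanged. Hence $P_\Gamma x^k=P_\Gamma P_Qx^0$ for all $k\ge1$, and Theorem 2.3 gives $\Lambda=P_\Gamma P_Q$.

Now normalize so that $P_\Gamma x=0$ and $\|x\|=1$. Put $v=P_Qx$ and $y=P_\Gamma v$. Then
$$\|v\|^2\le\langle x,v\rangle,\qquad\|y\|^2\le\langle v,y\rangle,\qquad\langle x,y\rangle\le0.$$
The first inequality says that $\|v-x/2\|\le\frac12$. Hence $\|y\|^2\le\langle v-x/2,y\rangle\le\|y\|/2$, so $\beta_1\le\frac12$. The second says that $\|y-v/2\|\le\|v\|/2$. By the Cauchy–Schwarz inequality,
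$$\|x-y\|\le\|x-v/2\|+\tfrac12\|v\|\le\sqrt{1-\tfrac34\|v\|^2}+\tfrac12\|v\|\le\frac2{\sqrt3}.$$

For sharpness, take $x=(1,0)$ and $\omega\in[\pi/4,\pi/2)$. Let $C$ be the ray from the origin with angle $2\omega$, and let $Q$ be the half-plane of angles $[\omega,\omega+\pi]$. Then $\Gamma=C$, $P_\Gamma x=0$ and $\Lambda x=\cos^2\omega\,(\cos2\omega,\sin2\omega)$. The two bounds are attained at $\cos^2\omega=\frac12$ and $\cos^2\omega=\frac13$, respectively. ∎

Next we show that the infinite codimension in Corollary 3.4 cannot be replaced by any finite one.

**Theorem 4.3.** *Let $\dim\mathcal H<\infty$, and let $\Gamma$ be a nonempty closed convex set which is not an affine subspace. There are a nonexpansive retraction $R$ of $\mathcal H$ onto $\Gamma$, a compact set $S$ and a number $\eta>0$, depending only on $\Gamma$ and $\lambda/\alpha$, such that*
$$\max_{x\in S}\|\Lambda x-Rx\|>\eta$$
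*for both methods and every instance in $\mathcal H$ with solution set $\Gamma$.*

**Proof.** Take a relative interior point of $\Gamma$ and a point of the relative boundary nearest to it. Translate so that these points are $2te$ and $0$, respectively, with $t>0$ and $\|e\|=1$. Let $\mathcal E=\operatorname{span}\Gamma$. Then $\Gamma$ contains the ball of $\mathcal E$ with center $2te$ and radius $2t$. A hyperplane of $\mathcal E$ supporting $\Gamma$ at $0$ also supports this ball. Therefore $\langle z,e\rangle\ge0$ on $\Gamma$.

Put $V=\mathbb Re\oplus\mathcal E^\perp$, $S=\{x\in V:\|x\|=t\}$ and
$$Rx=P_\Gamma\big(x-P_Vx+\|P_Vx\|e\big).$$
This is a nonexpansive retraction onto $\Gamma$, and it equals $te$ on $S$.

Suppose that $\|\Lambda x-te\|\le\eta<t$ on $S$. The nonexpansive maps $T^k$ converge to $\Lambda$ uniformly on $S$, so $\langle T^kx,e\rangle>0$ on $S$ for some $k$.

We claim that a segment $[T^jx,T^{j+1}x]$, with $x\in S$ and $j<k$, contains a point $v$ with $P_Vv=0$. Otherwise the projections of these segments onto $V$ would define a homotopy, within $V\setminus\{0\}$, from the inclusion of $S$ to a map into an open half-space. The sphere $S$ would then be contractible in $V\setminus\{0\}$, which is false.

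Now $v\in\mathcal E$, $v\perp e$ and $\|v\|\le t$. Hence $d(v,\Gamma)\le(\sqrt5-2)t\le t/4$, and (1.1) gives $\|\Lambda v-v\|\le t/2$. Since $t\ge\|T^jx\|\ge\|T^{j+1}x\|\ge t-\eta$, inequality (2.1) with $z=0$ gives
$$\|\Lambda x-\Lambda v\|\le\|T^jx-v\|\le\|T^jx-T^{j+1}x\|\le\sqrt{\frac{2ct\eta}{1-c}}.$$
Consequently,
$$t\le\|te-v\|\le\eta+\sqrt{\frac{2ct\eta}{1-c}}+\frac t2.$$
This is impossible when $\eta$ is small enough in terms of $t$ and $c$. ∎

**Remark 4.4.** For finite-dimensional $\mathcal E$, the number of dimensions added in Theorem 3.3 depends on $\varepsilon$. We have not determined whether this dependence is necessary.

## 5 The general CSVIP

Let $N\ge2$. For nonempty closed convex sets $C_i$ and $\alpha$-ism operators $f_i$ whose variational inequalities have a common solution, put $T_i=P_{C_i}(I-\lambda f_i)$. The methods of [7, Algorithms 4.1 and 4.3] iterate $T_1\cdots T_N$ and $\sum_iw_iT_i$. We take all the weights to be positive.

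**Theorem 5.1.** *For every $N\ge2$, the approximation in Theorem 3.3 and the description of the closure in Corollary 3.4 hold, under the same hypotheses, for both $N$-set methods. It suffices to use instances in which all $f_i=0$ and $C_1$ is a hyperplane.*

**Proof.** By [7, Theorems 4.2 and 4.4], the limit operators exist, and as before they are nonexpansive retractions onto the solution set. Conversely, given a projection instance $(C,Q)$ for the weights $w_1$ and $1-w_1$, take $C_1=C$ and $C_2=\dots=C_N=Q$. The two iterated operators become $P_CP_Q$ and $w_1P_C+(1-w_1)P_Q$, to which the results of Section 3 apply. ∎
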